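# Variance Collapse in Stochastic Approximation EM: Exact Samplers Can Fail Where Unadjusted Langevin Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation EM (SAEM) is a standard method for estimating the covariance of Gaussian latent variables. Its theory keeps the iterates away from singular matrices and treats sampler bias as a source of error. We analyze the algorithm without truncation on the closed cone of covariance matrices, and find that bias can be what makes it reliable. With the Metropolis-adjusted Langevin algorithm (MALA), the estimate converges to zero with positive probability in every smooth model with one variance parameter. This holds for every dataset, every Langevin stepsize, and all gains $ck^{-a}$ with $0<a<1$. Even perfect posterior sampling can fail. For gains $c/\sqrt k$, $n$ individuals and covariance blocks of size $p$, it avoids non-stationary limits when $2pc^2\le n$, and this threshold is sharp. In contrast, for smooth log-concave likelihoods, SAEM with the unadjusted Langevin algorithm (ULA) almost surely stays away from singular matrices for all these gains. It also satisfies the optimality conditions up to an error that vanishes with the Langevin stepsize.

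## 1 INTRODUCTION

Mixed-effects models and automatic relevance determination (ARD) explain data $y$ through Gaussian latent variables $z_1,\dots,z_n\in\mathbb R^d$ with unknown covariance $s$. Empirical Bayes estimates $s$ by maximizing

$$l(s)=\log\int p(y\mid z)\prod_{i=1}^n\mathcal N(\mathrm dz_i;0,s).\tag{1}$$

The EM algorithm (Dempster et al., 1977) needs posterior expectations that are rarely available. SAEM replaces them by a running average of simulated statistics. The simulation uses either perfect posterior samples (Delyon et al., 1999) or Markov chain Monte Carlo (Kuhn and Lavielle, 2004).

Gruffaz et al. (2024) asked what happens when the Markov chain is biased. In their experiments ULA was more stable than its exact counterpart MALA, whose acceptance rate sometimes fell to nearly zero. Their bounds do not explain this, since they are best at zero bias. The same is true of the bounds of Tadić and Doucet (2017), De Bortoli et al. (2021), Dieuleveut et al. (2023), and Caprio and Johansen (2024).

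The classical convergence results for SAEM assume that the iterates remain in a compact subset of the open parameter space, or enforce this by truncation (Andrieu et al., 2005; Allassonnière et al., 2010). For problem (1) this is a substantial restriction. The likelihood extends continuously to singular matrices, so it gives no barrier against them. In ARD the maximizer is even meant to be singular. We show that exact and biased samplers behave very differently at this boundary.

**Contributions.** For gains $\gamma_k=ck^{-a}$ and no truncation, we prove the following.

- **MALA can always collapse** (Theorem 1). With one variance parameter and $a<1$, the estimate tends to zero with positive probability, whatever the data. This includes gains satisfying the Robbins–Monro conditions.
- **Perfect sampling has a sharp threshold** (Theorem 2). Non-stationary singular limits are impossible if $a>1/2$, or if $a=1/2$ and $2pc^2\le n$. Beyond this threshold they occur. For $a>1/2$ we also obtain a convergence theorem that allows singular maximizers.
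- **ULA does not collapse** (Theorem 3). With Langevin stepsize $\eta$, its bias keeps all eigenvalues above a multiple of $\sqrt\eta$. The optimality conditions hold up to $O(\eta^{1/4})$, with constants independent of the gains.

Several earlier results are close in spirit. Lamberton et al. (2004) found a stepsize threshold for the two-armed bandit algorithm to fall into a noiseless trap. Vihola (2011) studied covariance collapse in the adaptive Metropolis algorithm, where the target is fixed. Livingstone and Zanella (2022) showed that MALA slows down exponentially when its stepsize exceeds the scale of the target. Shrinkage under repeated Gaussian refitting also appears in work on model collapse (Shumailov et al., 2024). To our knowledge, the three results above are new.

## 2 BACKGROUND

### 2.1 Gaussian Latent Variable Models

Split the $d$ coordinates into blocks of sizes $p_1,\dots,p_J$, and put $p=\max_jp_j$. Let $\mathcal C$ be the cone of positive semidefinite block-diagonal matrices, and let $\mathcal P$ set all entries outside the blocks to zero. A full covariance has $J=1$, while ARD has $n=p=1$.

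A $d\times d$ matrix acts on $z=(z_1,\dots,z_n)$ by acting on each $z_i$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The data are fixed, and we write $w(z)=p(y\mid z)=e^{-g(z)}$.

**H1.** *The function $w$ is positive and $C^4$, with bounded derivatives up to order four. Moreover, $w(z)=O(|z|^{-q})$ at infinity for every $q$.*

For $s\in\mathcal C$ and a standard Gaussian $\xi$, put $L(s)=\mathbb E\,w(s^{1/2}\xi)$, so that $l=\log L$. The posterior $\pi_s$ is the law of $s^{1/2}\xi$ reweighted by $w/L(s)$. The sufficient statistic is

$$S(z)=\frac1n\,\mathcal P\sum_{i=1}^nz_iz_i^\top,$$

and the M-step is the identity map.

**Lemma 1.** *Under H1, $L$ is $C^2$ on $\mathcal C$ with bounded first and second derivatives, and vanishes at infinity. The gradient $G=\nabla l$ and the mean field $h$ satisfy*

$$G(s)=\frac12\mathcal P\sum_i\pi_s\big(\nabla_ig\,\nabla_ig^\top-\nabla_i^2g\big),\qquad h(s):=\pi_s(S)-s=\frac2n\,sG(s)s.\tag{2}$$

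*All moments of $Z\sim\pi_s$ are bounded uniformly in $s\succ0$. All moments of $s^{-1/2}Z$ are bounded uniformly over bounded sets of $s\succ0$.*

*Proof.* By the heat equation, the derivative of $L$ in a direction $H$ is $\frac12\sum_i\mathbb E\langle H,\nabla_i^2w(X)\rangle$, where $X=s^{1/2}\xi$. Repeating this gives the second derivative. Gaussian integration by parts gives

$$\mathbb E[(X_iX_i^\top-s)w(X)]=s\,\mathbb E[\nabla_i^2w(X)]\,s.$$

These identities prove (2). As $|s|\to\infty$, we have $|X|\to\infty$ in probability, so $L(s)\to0$.

The density of $X$ decreases along rays, so $\mathbb P(|X|\le r)\le r^{nd}\,\mathbb P(|X|\le1)$ for $r\ge1$. Summing over annuli gives $\mathbb E[|X|^qw(X)]\le C\,\mathbb P(|X|\le1)\le C'L(s)$. Finally, $s^{-1/2}Z$ has density $w(s^{1/2}u)/L(s)$ relative to the standard Gaussian, and this density is bounded on bounded sets of $s$. ∎

### 2.2 Stationary Points on the Closed Cone

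By Lemma 1, $l$ attains its maximum on $\mathcal C$. Every local maximizer belongs to the Karush–Kuhn–Tucker set

$$\mathsf K=\{s\in\mathsf K_0:G(s)\preceq0\},\qquad \mathsf K_0=\{s\in\mathcal C:sG(s)=0\}.$$

A singular root of $h$ need not belong to $\mathsf K$. For instance, $h(0)=0$ for every dataset.

The following nondegeneracy condition is used only to identify a single limit.

**H2.** *The set $\mathsf K_0$ is finite, and $l$ takes distinct values on it.*

### 2.3 SAEM with Exact and Approximate Samplers

Starting from arbitrary $s_0\succ0$ and $Z_0$, SAEM iterates

$$Z_{k+1}\sim\Pi_{s_k}(Z_k,\cdot),\qquad s_{k+1}=(1-\gamma_{k+1})s_k+\gamma_{k+1}S(Z_{k+1}).\tag{3}$$

**H3.** *We have $\gamma_k\in(0,1)$ for all $k$, and $\gamma_k=ck^{-a}$ for all large $k$, where $c>0$ and $0<a\le1$.*

Let $U_s(z)=\frac12\langle z,s^{-1}z\rangle+g(z)$, and fix $\eta>0$. We compare three kernels.

- **Perfect sampling** draws $Z_{k+1}\sim\pi_{s_k}$.
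- **ULA** sets $Z_{k+1}=Z_k-\eta\nabla U_{s_k}(Z_k)+\sqrt{2\eta}\,\xi_{k+1}$, with independent standard Gaussians $\xi_k$.
- **MALA** applies the Metropolis–Hastings correction to the ULA proposal.

Put $t_k=\sum_{i\le k}\gamma_i$, and denote averages along the trajectory by

$$[f]_k=\frac1{t_k}\sum_{i<k}\gamma_{i+1}f(s_i).$$

We call $s^*\in\mathcal C$ **attainable** if, for every neighborhood $\mathcal N$ of $s^*$, there is positive probability that $s_k\in\mathcal N$ for all large $k$. A **trap** is an attainable point outside $\mathsf K$.

## 3 ANALYSIS OF EXACT SAMPLERS

### 3.1 Main Result for MALA

**Theorem 1.** *Assume H1 and H3, with $d=1$, any $n\ge1$, and $a<1$. For every $\eta>0$ and every initial state, SAEM with MALA satisfies*

$$\mathbb P\Big(\limsup_{k\to\infty}\,s_k\log k\le\frac{n\eta}2\ \text{ and the acceptance probability tends to }0\Big)>0.$$

*This probability tends to one as $(s_0,Z_0)\to0$. In particular, $0$ is a trap whenever $l'(0)>0$.*

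*Proof.* See Appendix A.2. ∎

When $l'(0)>0$, the limit is a strict local minimizer of the likelihood.

The mechanism is as follows. For $s\ll\eta$, the density of an accepted move from $z$ to $z'$ is roughly $\exp\{-\eta\max(|z|^2,|z'|^2)/(4s^2)\}$. Accepted moves are therefore rare and almost always inward. For fixed $s$, longer waiting times at larger radii compensate for this. In SAEM, however, $s_k$ catches up with $S(Z_k)$ during each long wait, so the inward moves accumulate.

### 3.2 Main Result for Perfect Sampling

The *face* of $s^*$ is the set of $s\in\mathcal C$ whose range is contained in that of $s^*$. We call $s^*$ a *face maximizer* if the restriction of $l$ to this face has zero gradient and negative definite Hessian at $s^*$. The zero matrix always qualifies.

**Theorem 2.** *Assume H1 and H3. With perfect sampling, $(s_k)$ is almost surely bounded, and the following hold.*

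**(I)** *If $a>1/2$, then almost surely $l(s_k)$ converges and*

$$\big[|s^{1/2}G|^2\big]_k\to0,\qquad \frac{s_k^{-1}}{t_k}+\frac2n[G]_k\to0.$$

*Under H2, there is a random $s^*\in\mathsf K$ such that, almost surely,*

$$l(s_k)\to l(s^*),\qquad\big[|s-s^*|\big]_k\to0,\qquad \frac{s_k^{-1}}{t_k}\to-\frac2nG(s^*).$$

**(II)** *There are no traps if $a>1/2$, or if $a=1/2$ and $2pc^2\le n$.*

**(III)** *Let $s^*$ be a singular face maximizer whose blocks have ranks $r_j$. Suppose that $a<1/2$, or that $a=1/2$ and*

$$2(r_j+1)c^2>n\quad\text{for every $j$ with }r_j<p_j.$$

*Then, for every initial state and every neighborhood $\mathcal N$ of $s^*$, with positive probability $s_k$ eventually stays in $\mathcal N$ and $\det s_k\to0$.*

*Proof.* See Appendix A.3. ∎

Part (III) places no condition on the gradient in directions leaving the face. Taking a rank deficiency of one in a largest block gives the condition $2pc^2>n$, which is exactly complementary to (II).

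To see where the threshold comes from, note that the noise in a small conditional variance $\sigma_k$ is multiplicative. It gives $\log\sigma_k$ a drift of about $-p\gamma_k^2/n$, so $\sigma_k$ decays like $k^{-pc^2/n}$ when $a=1/2$. The likelihood contributes a drift of order $\gamma_k\sigma_k$. This is summable precisely when $pc^2/n>1/2$.

## 4 ANALYSIS OF ULA

### 4.1 Technical Assumptions

**A1.** *The function $g$ is convex, with bounded second and third derivatives.*

We do not assume that $l$ is concave or that its maximizer is nonsingular. Nor do we assume that $\eta$ is small relative to $s_0$, so the first ULA kernels may be explosive.

### 4.2 Main Result

**Theorem 3.** *Assume H1 and A1. There are $\eta_0,C>0$, depending only on the model, such that the following hold almost surely for SAEM with ULA, for every $\eta\le\eta_0$, every initial state, and all gains satisfying H3.*

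**(I)** *For all large $k$,*

$$C^{-1}\sqrt\eta\,I\preceq s_k\preceq CI.$$

**(II)** *We have*

$$\limsup_k\big[|s^{1/2}G|^2\big]_k\le C\sqrt\eta,\qquad\limsup_k\lambda_{\max}\big([G]_k\big)\le C\eta^{1/4}.$$

*Consequently, every attainable point satisfies $|s^{1/2}G(s)|^2\le C\sqrt\eta$ and $G(s)\preceq C\eta^{1/4}I$.*

**(III)** *Under H2, there is a random $s^*\in\mathsf K$ such that*

$$\limsup_k|l(s_k)-l(s^*)|\le\psi(\eta),\qquad\limsup_k\big[|s-s^*|\big]_k\le\psi(\eta).$$

*Here $\psi$ depends only on the model, and $\psi(\eta)\to0$ as $\eta\to0$. If $\mathsf K=\{s^*\}$, then also $\limsup_k|s_k-s^*|\le\psi(\eta)$.*

*Proof.* See Appendix A.4. ∎

The key estimate is Lemma 4. It shows that ULA adds at least about $\eta I/2$ to the mean field in the directions where $s$ is small. The exact mean field vanishes quadratically in those directions, so the bias dominates below the scale $\sqrt\eta$.

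## 5 EXAMPLES

### 5.1 Logistic Regression

Consider labels $y_t=\pm1$, covariates $x_t\in\mathbb R^n$, and coefficients $z\sim\mathcal N(0,sI_n)$. Suppose that no $z\ne0$ satisfies $y_tx_t^\top z\ge0$ for all $t$. Then H1 and A1 hold, and (2) gives

$$l'(0)=\frac18\Big(\Big|\sum_ty_tx_t\Big|^2-\sum_t|x_t|^2\Big).$$

Suppose this is positive, and take $\eta\le\eta_0$ and $a<1$. With positive probability, MALA drives the estimate to the local minimizer $0$. Removing the accept–reject step, with no other change, reduces this probability to zero.

### 5.2 A Linear Mixed Model

Let $y_i=z_i+\varepsilon_i$ with $\varepsilon_i\sim\mathcal N(0,I_p)$, use a full covariance, and suppose that $S(y)\succ I$. Up to a constant,

$$l(s)=-\frac n2\Big(\log\det(I+s)+\operatorname{tr}\big((I+s)^{-1}S(y)\big)\Big).$$

Put $\hat s=S(y)-I$. The condition $G(s)\preceq0$ means $s\succeq\hat s$, so $\mathsf K=\{\hat s\}$.

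For an orthogonal projector $Q$, the restriction of $l$ to the corresponding face has the same form. Hence $Q\hat sQ$ is a face maximizer. If $a=1/2$ and $2pc^2>n$, every projector of rank $p-1$ therefore gives a trap. Thus **the threshold in Theorem 2 is sharp for all $n\ge p$**. For $p\ge2$, the traps form a continuum.

### 5.3 Automatic Relevance Determination

Here $n=p=1$, and the gains $1/\sqrt k$ exceed the threshold. With perfect sampling, every nondegenerate interior local maximizer of every proper submodel is attainable, however relevant the omitted features are.

In high dimension this failure is typical. Take $y=z+\varepsilon$ with standard Gaussian noise, $y=(2,\dots,2)$, and $s_0=I$. Each variance has maximum likelihood estimate $3$, and the coordinates of the algorithm are independent copies of one another. Under perfect sampling, each tends to zero with a probability $\rho>0$ that does not depend on $d$. The fraction of lost features therefore tends to $\rho$ as $d\to\infty$. Under ULA, almost surely every coordinate has asymptotic error at most $\psi(\eta)$, with $\psi$ independent of $d$.

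## 6 DISCUSSIONS

Exactness of the sampler does not guarantee that SAEM finds a stationary point, and the usual compactness assumption excludes failures that do occur. The bias of ULA has the right sign to prevent them. This gives a rigorous sense in which approximate MCMC can be preferable, as the experiments of Gruffaz et al. (2024) suggested.

The results have limits. Means and likelihood parameters are treated as known. Theorem 1 covers one variance parameter and excludes $a=1$. Preconditioned kernels, including those in the ARD experiment of Gruffaz et al., are not covered. From a well-scaled start, the probability of collapse may be very small. Finally, we do not claim that the exponent $1/4$ in Theorem 3 is optimal.

## References

- Allassonnière, S., Kuhn, E., and Trouvé, A. (2010). Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli* 16.
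- Alvarez, F., Bolte, J., and Brahic, O. (2004). Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43.
- Andrieu, C., Moulines, É., and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.
- Caprio, R. and Johansen, A. M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.
- De Bortoli, V., Durmus, A., Pereyra, M., and Vidal, A. F. (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.* 31.
- Delyon, B., Lavielle, M., and Moulines, É. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.
- Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Dieuleveut, A., Fort, G., Moulines, É., and Wai, H.-T. (2023). Stochastic approximation beyond gradient for signal processing and machine learning. *IEEE Trans. Signal Process.* 71.
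- Doob, J. L. (1953). *Stochastic Processes.* Wiley.
- Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci.* 53.
- Durmus, A. and Moulines, É. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25.
- Gruffaz, S., Kim, K., Durmus, A. O., and Gardner, J. R. (2024). Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*; arXiv:2402.17870.
- Kuhn, E. and Lavielle, M. (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* 8.
- Lamberton, D., Pagès, G., and Tarrès, P. (2004). When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.* 14.
- Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B* 84.
- Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103.
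- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics.*
- Shumailov, I. et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Tadić, V. B. and Doucet, A. (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27.
- Vihola, M. (2011). Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.* 16.

## A PROOFS

We write $\mathbb E_k$ for expectation given the first $k$ iterations. In one-step formulas, $\gamma$ means $\gamma_{k+1}$, and $k$ is large enough that $\gamma\le1/2$. The constant $C$ may change from line to line. We use three classical facts.

- **Robbins–Siegmund (1971).** Suppose nonnegative adapted sequences satisfy $\mathbb E_kx_{k+1}\le(1+\alpha_k)x_k-\beta_k+\alpha'_k$. Then, almost surely on $\{\sum(\alpha_k+\alpha_k')<\infty\}$, $x_k$ converges and $\sum\beta_k<\infty$.
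- **Dubins–Savage (1965).** A square-integrable martingale $N$ started at zero satisfies $\mathbb P(\exists k:N_k\ge x+x'\langle N\rangle_k)\le(1+xx')^{-1}$ for $x,x'>0$.
- **Doob (1953).** If a martingale satisfies $\mathbb E\sup_k|N_{k+1}-N_k|<\infty$, it converges almost surely to a finite limit on $\{\sup_kN_k<\infty\}$.

### A.1 Auxiliary Lemmas

Given $k_0=m$, divide time into windows $(k_j,k_{j+1}]$ of lengths $T_j=\lceil k_j^{a/2}\rceil$. Put $\Gamma_j=t_{k_{j+1}}-t_{k_j}$, so that $\Gamma_j\to0$ and $\sum\Gamma_j=\infty$. Let $\bar S_j$ be the unweighted average of $S(Z_k)$ over window $j$.

**Lemma 2.** *Assume H3.*

*(i) Consider martingale differences bounded in every $L^q$. Their window averages $\bar e_j$ tend to zero almost surely. Also, $\sup_j|\bar e_j|\to0$ in probability as $m\to\infty$.*

*(ii) If $|Z_k|\le k^{a/10}$ for all large $k$, then $|s_k-s_{k_j}|=O(k_j^{-3a/10})$ within window $j$, and*

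$$s_{k_{j+1}}=s_{k_j}+\Gamma_j\big(\bar S_j-s_{k_j}+o(1)\big).\tag{4}$$

*These errors tend to zero uniformly as $m\to\infty$, provided $s_m$ stays bounded and $|Z_k|\le k^{a/10}$ for all $k>m$.*

*Proof.* For $q=8/a$, Burkholder's inequality gives $\mathbb E|\bar e_j|^q\le CT_j^{-q/2}\le Ck_j^{-2}$. The sum over $j$ is $O(1/m)$, which proves (i).

In (ii), both $S(Z_k)$ and $s_k$ are $O(k^{a/5})$, while $\Gamma_j=O(k_j^{-a/2})$. Within a window, the gains differ by a factor $1+O(T_j/k_j)$. Summing (3) proves the claims. ∎

For perfect sampling, Lemma 1 and Borel–Cantelli give $|Z_k|\le k^{a/10}$ eventually. By Lemma 2, $\bar S_j$ is the window average of $\pi_{s_{k-1}}(S)$ up to $o(1)$. Since $\pi_s(S)$ is uniformly bounded, (4) gives a deterministic $R$ such that, almost surely,

$$s_k\preceq RI\ \text{ eventually},\qquad s_{k_{j+1}}=s_{k_j}+\Gamma_j\big(h(s_{k_j})+o(1)\big).\tag{5}$$

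Put $u=s_k^{-1/2}Z_{k+1}$ and $F=S(u)-I\succeq-I$. Then

$$s_{k+1}=s_k^{1/2}(I+\gamma F)s_k^{1/2},\qquad \mathbb E_kF=\bar F(s_k),\qquad\bar F(s):=\frac2ns^{1/2}G(s)s^{1/2}.\tag{6}$$

We will also use

$$\langle G,h\rangle=\frac n2|\bar F|^2\ge\frac2n\lambda_{\min}(s)\,|s^{1/2}G|^2.\tag{7}$$

The next lemma gives the drift of a conditional variance. For constant $w$, it is an infinitesimal form of the Lyapunov exponent computation of Newman (1986).

**Lemma 3.** *Let $W$ be an $r$-dimensional subspace of one block, and let $v\perp W$ be a unit vector in the same block. Let $\sigma_k=\min_{x\in v+W}x^\top s_kx$, with minimizer $x_k$, and put $\omega_k=s_kx_k/\sqrt{\sigma_k}$. Under perfect sampling, when $s_k\preceq RI$, the increment $\Delta=\log(\sigma_{k+1}/\sigma_k)$ satisfies*

$$\mathbb E_k\Delta=\frac{2\gamma}n\,\omega_k^\top G(s_k)\omega_k-\frac{\gamma^2}n\Big(r+1+\operatorname{tr}\big(Q\bar F(s_k)\big)\Big)+O\big(\gamma^2|\omega_k|+\gamma^3\big),\tag{8}$$

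*where $Q$ is the orthogonal projector onto $s_k^{1/2}W$. Moreover, $\mathbb E_k|\Delta|^q\le C_q\gamma^q$ and $\mathbb E_ke^{\Delta-\mathbb E_k\Delta}\le1+C\gamma^2$.*

*Proof.* By the normal equations, $e=s_k^{1/2}x_k/\sqrt{\sigma_k}$ is a unit vector with $Qe=0$. Equation (6) gives

$$\frac{\sigma_{k+1}}{\sigma_k}=\min_{f=Qf}(e+f)^\top(I+\gamma F)(e+f)=1+\gamma e^\top Fe-\gamma^2|QFe|^2+O(\gamma^3|F|^3).$$

This ratio is at least $1/2$ and differs from one by at most $\gamma|F|$. The last two claims follow from this and Lemma 1. Taking logarithms,

$$\Delta=\gamma e^\top Fe-\gamma^2\Big(\tfrac12(e^\top Fe)^2+|QFe|^2\Big)+O(\gamma^3|F|^3).$$

Since $s_k^{1/2}e=\omega_k$, the first term has the mean stated in (8).

Put $\zeta_i=e^\top u_i$. Then $e^\top Fe=n^{-1}\sum_i(\zeta_i^2-1)$ and $QFe=n^{-1}\sum_i\zeta_iQu_i$. In the density $w(s_k^{1/2}u)/L(s_k)$, replace each $u_i$ by $u_i-\zeta_ie$. This changes the density by at most $C|\omega_k||\zeta|$. After normalization, it makes $\zeta$ standard Gaussian and independent of the vectors $Qu_i$. Hence

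$$\mathbb E_k(e^\top Fe)^2=\frac2n+O(|\omega_k|),\qquad\mathbb E_k|QFe|^2=\frac{r+\operatorname{tr}(Q\bar F(s_k))}n+O(|\omega_k|).\qquad∎$$

The last lemma describes the bias of ULA uniformly near the boundary. Its first step adapts the coupling of Durmus and Moulines (2019). Fix $K_g\ge1$ with $\nabla^2g\preceq K_gI$.

**Lemma 4.** *Assume H1 and A1. Let $R\ge1$, $\eta\le1/(4K_g)$ and $\eta I\preceq s\preceq RI$, and put $\lambda=\|s^{-1}\|$. Then ULA has a unique invariant law $\pi_{s,\eta}$, and $h_\eta(s)=\pi_{s,\eta}(S)-s$ satisfies*

$$\big|s^{-1/2}h_\eta(s)s^{-1/2}-\bar F(s)\big|\le C\eta\lambda,\tag{9}$$

$$h_\eta(s)\succeq\frac\eta2I+s\Big(\frac2nG(s)-C\eta\lambda^{3/2}I\Big)s.\tag{10}$$

*The constant depends only on the model and $R$.*

*Proof.* Write $U=U_s$. We have $s^{-1}\preceq\nabla^2U\preceq\frac5{4\eta}I$, so $z\mapsto z-\eta\nabla U(z)$ is a contraction with ratio $1-\eta/R$. This gives a unique invariant law, with all moments finite. Note that $1/R\le\lambda\le1/\eta$.

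*Coupling.* Drive a stationary ULA chain $Z$ and a stationary Langevin diffusion $X$ by the same Brownian motion $B$. Put $e_k=Z_k-X_{k\eta}$. Then

$$e_1=(I-\eta H)e_0+r,\qquad r=\int_0^\eta\big(\nabla U(X_t)-\nabla U(X_0)\big)\,\mathrm dt,$$

where $H$ is the average of $\nabla^2U$ between $X_0$ and $Z_0$. Itô's formula gives $r=r'+r''$, with

$$r'=\int_0^\eta(\eta-t)\big(\nabla\Delta g-\nabla^2U\,\nabla U\big)(X_t)\,\mathrm dt,\qquad r''=\sqrt2\int_0^\eta(\eta-t)\nabla^2U(X_t)\,\mathrm dB_t.$$

We have $\pi_s(|\nabla U|^2)=\pi_s(\Delta U)\le C\lambda$ and $\|s^{1/2}\nabla^2U\|\le C\sqrt\lambda$. Therefore

$$\mathbb E|s^{1/2}r'|^2\le C\eta^4\lambda^2,\qquad\mathbb E|r|^2\le C\eta^3\lambda^2.$$

The term $r''$ is conditionally centered. The bounds on $H$ give

$$|(I-\eta H)e|^2\le|e|^2-\tfrac34\eta\,e^\top He,\qquad2\langle(I-\eta H)e,r'\rangle\le\tfrac\eta4e^\top He+\tfrac4\eta|s^{1/2}r'|^2.$$

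The same computation applies at every step, so

$$\mathbb E|e_{k+1}|^2\le\mathbb E|e_k|^2-\tfrac\eta2\,\mathbb E|s^{-1/2}e_k|^2+C\eta^3\lambda^2.$$

Averaging over $k$ yields a coupling of $Z\sim\pi_{s,\eta}$ and $X\sim\pi_s$ with

$$\mathbb E|s^{-1/2}(Z-X)|^2\le C\eta^2\lambda^2.\tag{11}$$

Together with Lemma 1, this proves (9).

*Second moments.* Diagonalize $s$ within each block, with eigenvalues $s_\alpha$. Fix one individual and two of its coordinates $\alpha,\beta$ in the same block. Write $g_\alpha$ for the corresponding partial derivative, and put $D_{\alpha\beta}=\pi_s(g_\alpha g_\beta-g_{\alpha\beta})$.

Integration by parts gives $\mathbb E[X_\alpha g_\beta(X)]=-s_\alpha D_{\alpha\beta}$. By (11), Lemma 1 and the Lipschitz property of $\nabla g$, replacing $X$ by $Z$ changes this expectation by at most $C\sqrt{s_\alpha}\,\eta\lambda$. Thus

$$\mathbb E[Z_\alpha g_\beta(Z)]=-s_\alpha\big(D_{\alpha\beta}+O(\eta\lambda^{3/2})\big).$$

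Invariance of $\mathbb E[Z_\alpha Z_\beta]$ under one ULA step reads

$$\frac{s_\alpha+s_\beta-\eta}{s_\alpha s_\beta}\,\mathbb E[Z_\alpha Z_\beta]=2\delta_{\alpha\beta}-\Big(1-\frac\eta{s_\alpha}\Big)\mathbb E[Z_\alpha g_\beta]-\Big(1-\frac\eta{s_\beta}\Big)\mathbb E[Z_\beta g_\alpha]+\eta\,\mathbb E[g_\alpha g_\beta].$$

Since $s_\alpha+s_\beta-\eta\ge(s_\alpha+s_\beta)/2\ge1/\lambda$, we obtain

$$\mathbb E[Z_\alpha Z_\beta]=\frac{2s_\alpha^2}{2s_\alpha-\eta}\,\delta_{\alpha\beta}+s_\alpha s_\beta\big(D_{\alpha\beta}+O(\eta\lambda^{3/2})\big).$$

The first coefficient is at least $s_\alpha+\eta/2$. Averaging over individuals and using (2) proves (10). ∎

### A.2 Proof of Theorem 1

Put $b=n\eta/4$, $\delta=(1-a)/100$ and $X_k=S(Z_k)$. All asymptotics in this proof refer to a level $M\to0$. We show that the process passes from level $M$ to level $(1-\delta)M$ with probability at least $1-M$.

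**Step 1: accepted moves.** Put $E_s(z)=\frac\eta4|\nabla U_s(z)|^2$. The proposal density is

$$q_s(z,z')=(4\pi\eta)^{-n/2}\exp\Big(-\frac{|z'-z|^2}{4\eta}-\frac12\langle z'-z,\nabla U_s(z)\rangle-E_s(z)\Big).$$

Accepted moves have subprobability density

$$m_s(z,z')=\min\big\{q_s(z,z'),\ e^{U_s(z)-U_s(z')}q_s(z',z)\big\}.$$

Suppose that $s,S(z)\le2M$. Since $g$ is bounded below,

$$e^{U_s(z)-U_s(z')}\le Ce^{nM/s-|z'|^2/(2s)}.$$

Moves with $|z'|^2>100b$ therefore have total probability at most $e^{-10b/M}$. For the remaining moves,

$$\frac{|z-z'+\eta\nabla U_s(z')|}{2\sqrt\eta}=\frac{\sqrt{bS(z')}}s+O(1).$$

Hence, for $x\in[M/2,3M]$,

$$\int_{S(z')\ge x}m_s(z,z')\,\mathrm dz'\le C\exp\Big(\frac{nM}s-\Big(\frac{\sqrt{bx}}s-C\Big)^2\Big)+e^{-10b/M}.\tag{12}$$

In particular, if $s\le\bar s$ with $\bar s\in[M/2,2M]$, then

$$\int_{S(z')\ge(1-2\delta)M}m_s(z,z')\,\mathrm dz'\le\exp\Big(-(1-o(1))\frac{b(1-2\delta)M}{\bar s^2}\Big).\tag{13}$$

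Now suppose that $s,S(z)\in[M/2,2M]$, and write $E=E_s(z)$. Then $\sqrt E=\sqrt{bS(z)}/s+O(1)$, so $E\le9b/M$. Call an accepted move *upward* if $S(z')\ge S(z)+M^{5/4}$. We have three estimates.

- Upward moves have probability $o(M^q)e^{-E}$ for every $q$. This follows from (12), because $x=S(z)+M^{5/4}$ gives $\sqrt{bx}/s\ge\sqrt E+C^{-1}M^{-1/4}$.
- All other accepted moves have total probability at most $CM^{n/2}e^{-E}$. Indeed, $q_s(z,z')\asymp e^{-E}$ when $S(z')\le3M$.
- Moves to $\{S(z')\le M/4\}$ have probability at least $C^{-1}M^{n/2}e^{-E}$. On this set, $E_s(z')\le E$ and $U_s(z)-U_s(z')=O(1)$, so $m_s(z,z')\asymp e^{-E}$.

Thus, conditionally on acceptance, a move lands in $\{S\le M/4\}$ with probability at least some $c_0>0$. It is upward with conditional probability $o(M^2)$.

**Step 2: one stage.** Put $K(M)=\exp((1+9\delta)b/M)$. Suppose that $\max(s_k,X_k)\le M$ at a stopping time no later than $K=K(M)$. We claim that, with conditional probability at least $1-M$, this maximum falls to $(1-\delta)M$ or below by time $2K$, without first exceeding $(1+\delta)M$.

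Let $T=\lceil c^{-1}(2K)^a\log(2/\delta)\rceil=o(K)$. Over any $T$ consecutive steps before time $2K$, we have $\prod(1-\gamma_k)\le\delta/2$.

The first phase lasts until $X_k\le(1-2\delta)M$, and may be empty. Declare failure if one of the following happens during this phase:

1. An accepted move made while $s_k<M/2$ does not end the phase.
2. An upward move is made while $s_k\ge M/2$.
3. More than $\delta M^{-1/4}$ accepted moves do not end the phase.
4. The phase lasts more than $K/2$ steps.

Before failure, $X_k\le(1+\delta)M$, and hence $s_k\le(1+\delta)M$.

By (13) with $\bar s=M/2$, the first failure has probability at most $Ke^{-3b/M}$. By Step 1, the second has probability $o(M)$, and the third has probability at most $(1-c_0)^{\delta M^{-1/4}}$.

For the fourth, note that $s_k\ge(1-3\delta)M$ after $T$ steps of the phase. Since $(1+\delta)/(1-3\delta)^2<1+8\delta$, each later step ends the phase with probability at least $e^{-(1+8\delta)b/M}$. The fourth failure therefore has probability at most $\exp(-e^{\delta b/M}/3)$.

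The second phase consists of the next $T$ steps. By (13) with $\bar s=(1+\delta)M$, the probability that $X_k$ exceeds $(1-2\delta)M$ during this phase is at most

$$Te^{-(1-5\delta)b/M}=o(M).$$

Here we used $a(1+9\delta)<1-6\delta$. If this does not happen, then at the end of the phase

$$s_k\le(1-2\delta)M+\tfrac\delta2(1+\delta)M\le(1-\delta)M.$$

This proves the claim for all sufficiently small $M$.

**Step 3: iteration.** For small $M$, we have $2K(M)\le K((1-\delta)M)$. The stages can therefore be repeated at levels $M_j=(1-\delta)^jM_0$. They all succeed with conditional probability at least $1-M_0/\delta$.

On this event, every large time $k$ in stage $j$ satisfies $k\le2K(M_j)$. Hence

$$s_k\le(1+\delta)M_j\le\frac{(1+\delta)(1+9\delta)b}{\log(k/2)},$$

which gives the stated rate. The density $m_s$ is bounded, so (12) with $x=2M_j$ shows that the acceptance probability is $O(M_j^{n/2})$.

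If $\max(s_0,X_0)\le M_0$, the first stage starts at time zero. This proves the assertion about small initial states. For an arbitrary initial state, $m_s$ is positive everywhere. So with positive probability, $X_k\le M_0/2$ for $1\le k\le k_*:=\lceil1/M_0\rceil$. For small $M_0$, we then have $s_{k_*}\le M_0/2+s_0e^{-t_{k_*}}\le M_0$ and $k_*\le K(M_0)$. The first stage can start at $k_*$. ∎

### A.3 Proof of Theorem 2

Boundedness was proved in (5).

**Proof of (I).** By Lemma 1 and (7),

$$\mathbb E_kL(s_{k+1})\ge L(s_k)+\tfrac n2\gamma L(s_k)|\bar F(s_k)|^2-C\gamma^2(1+|s_k|^2).$$

Apply Robbins–Siegmund to $\max L-L(s_k)$. Since $(s_k)$ is bounded, $l(s_k)$ converges and

$$\sum_k\gamma_{k+1}|\bar F(s_k)|^2<\infty.\tag{14}$$

We next track the inverse matrix, as one does for Hessian gradient flows (Alvarez et al., 2004). By (6),

$$s_{k+1}^{-1}=s_k^{-1}-\gamma s_k^{-1/2}Fs_k^{-1/2}+O\big(\gamma^2|s_k^{-1}||F|^2\big).$$

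The second term has conditional mean $-\frac{2\gamma}nG(s_k)$. Thus $D_k=s_k^{-1}+\frac2nt_k[G]_k$ satisfies

$$\mathbb E_k|D_{k+1}|^2\le|D_k|^2+C_k\gamma^2(|D_k|^2+t_k^2),$$

where $C_k$ is adapted and almost surely bounded. For $x_k=|D_k|^2/t_k^2$, this gives

$$\mathbb E_kx_{k+1}\le(1+C_k\gamma^2)x_k-\frac{\gamma}{t_{k+1}}x_k+C_k\gamma^2.$$

Since $\sum\gamma_k/t_k=\infty$, Robbins–Siegmund yields $D_k/t_k\to0$.

In particular, $\|s_k^{-1}\|=O(t_k)$. By (7) and (14),

$$\sum_k\frac{\gamma_{k+1}}{t_{k+1}}|s_k^{1/2}G(s_k)|^2<\infty.$$

Kronecker's lemma gives $[|s^{1/2}G|^2]_k\to0$.

Now assume H2, and let $l_\infty=\lim l(s_k)$. The continuous function $|s^{1/2}G|^2+|l-l_\infty|$ has average tending to zero. It therefore has a zero $s^*$, which is unique by H2. Compactness gives $[|s-s^*|]_k\to0$, and hence $[G]_k\to G(s^*)$. Finally, $-\frac2nG(s^*)=\lim s_k^{-1}/t_k\succeq0$, so $s^*\in\mathsf K$.

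**Proof of (II).** For $a>1/2$, the two averaged limits in (I) prevent the iterates from remaining near any point outside $\mathsf K$. So let $a=1/2$ and $2pc^2\le n$.

By (5), an attainable point satisfies $s^*G(s^*)s^*=0$. If also $G(s^*)\preceq0$, then $s^*\in\mathsf K$. It therefore suffices to show that the event

$$\mathcal A=\{v^\top G(s_k)v\ge n\epsilon\ \text{ for all large }k\}$$

has probability zero, for each $\epsilon>0$ and each unit vector $v$ in one block.

Apply Lemma 3 with $W$ the orthogonal complement of $v$ in its block. Then $r+1\le p$ and $\omega_k=\sqrt{\sigma_k}\,v$. Writing $\operatorname{tr}'$ for the trace on this block,

$$\operatorname{tr}(Q\bar F(s_k))=\operatorname{tr}'\bar F(s_k)+O(\sigma_k).$$

We first show that the partial sums of $\gamma_{k+1}^2\operatorname{tr}'\bar F(s_k)$ are almost surely bounded above. Let $\chi_k$ be the log-determinant of this block of $s_k$. By (6),

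$$\gamma^2\operatorname{tr}'F=\gamma(\chi_{k+1}-\chi_k)+O(\gamma^3|F|^2).$$

The remainders are summable. The partial sums of the first term are bounded above by summation by parts, because $\chi_k$ is bounded above and the gains eventually decrease. Replacing $F$ by its conditional mean adds a convergent martingale. This proves the claim.

Let $N_k$ be the martingale with increments $(\Delta-\mathbb E_k\Delta)\mathbf 1\{s_k\preceq RI\}$, started at a sufficiently large fixed time. Put $\Theta_k=\sum_{i<k}\gamma_{i+1}\sigma_i$. Sum (8), using $C\gamma^2\sqrt\sigma\le\epsilon\gamma\sigma+C'\gamma^3$ and $pc^2/n\le1/2$. On $\mathcal A$ we obtain, for a finite random $C$,

$$\log\sigma_k\ge\epsilon\Theta_k+N_k-\tfrac12\log k-C.$$

Consequently,

$$\frac{e^{N_k}}k\le C'(\Theta_{k+1}-\Theta_k)e^{-\epsilon\Theta_k}.$$

The right side is summable, since $\Theta_k$ increases with bounded increments. Thus $\sum e^{N_k}/k<\infty$ almost surely on $\mathcal A$.

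By Lemma 3, $\mathbb E_ke^{N_{k+1}}\le e^{N_k}+Ce^{N_k}/k$. Robbins–Siegmund now gives $\sup_kN_k<\infty$ on $\mathcal A$. The fourth moments of the increments of $N$ are summable, so Doob's theorem shows that $N_k$ has a finite limit on $\mathcal A$. This forces $\sum e^{N_k}/k=\infty$. Hence $\mathbb P(\mathcal A)=0$.

**Proof of (III).** Let $V$ be the range of $s^*$. In the decomposition $V\oplus V^\perp$, write

$$s=\begin{pmatrix}A&AB^\top\\BA&BAB^\top+\Sigma\end{pmatrix}.$$

The point $s^*$ corresponds to $(A^*,0,0)$. Let $l_V(A)$ be the likelihood on the face. If $V=\{0\}$, omit everything concerning $A$ and $B$.

*Choice of constants.* Choose $0<\kappa_1<\kappa_2<\min\{(r_j+1)/n:r_j<p_j\}$. If $a=1/2$, require $\kappa_1c^2>1/2$ and choose $\nu\in(1/2,\kappa_1c^2)$. If $a<1/2$, take $\nu=2$. In both cases $a+\nu>1$ and $2a+\nu/2>1$. Moreover, for large $m$,

$$\kappa_1\sum_{m<i\le k}\gamma_i^2\ge\nu\log(k/m).\tag{15}$$

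Choose an orthonormal basis of $V^\perp$ with each vector in one block. For each basis vector $v$, apply Lemma 3 with $W$ the part of $V$ in that block. Then $\sigma_k=v^\top\Sigma_kv$ and $|\omega_k|^2=|\Sigma_kv|^2/\sigma_k\le\|\Sigma_k\|$. Also $\bar F(s^*)=0$, because $s^*$ is stationary on its face. Thus, for small $\epsilon$ and large $k$,

$$\mathbb E_k\Delta\le C\gamma\|\Sigma_k\|-\kappa_2\gamma^2\quad\text{if }|A_k-A^*|,|B_k|,|\Sigma_k|\le\epsilon.\tag{16}$$

Decrease $\epsilon$ so that $A\succeq A^*/2$ and $l_V$ is strictly concave on $|A-A^*|\le\epsilon$. Choose $\epsilon_1<\epsilon/4$ with

$$\min_{|A-A^*|\le2\epsilon_1}l_V>\max_{\epsilon/2\le|A-A^*|\le\epsilon}l_V.\tag{17}$$

The $V$-block of $h$ is $h_{VV}=\frac2nA\nabla l_V(A)A+O(|B|+|\Sigma|)$. We can therefore choose $\epsilon_2<\epsilon$ such that $\langle\nabla l_V,h_{VV}\rangle$ has a positive lower bound whenever $\epsilon_1\le|A-A^*|\le\epsilon$ and $|B|,|\Sigma|\le\epsilon_2$.

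*Entry.* By its spectral decomposition, $s^*$ is the average of finitely many matrices $S(z)$ with $z\in V^n$. Feed these points cyclically into (3). Then $s_m\to s^*$ by Lemma 2, and the $V^\perp$-block of $s_m$ is $O(e^{-t_m})$. So for all large $m$,

$$|A_m-A^*|<\epsilon_1,\qquad|B_m|<\epsilon_2/2,\qquad\operatorname{tr}\Sigma_m<m^{-3}.\tag{18}$$

These conditions are open, and $(Z_1,\dots,Z_m)$ has a positive density. Hence (18) has positive probability for the actual algorithm.

Condition on a history satisfying (18). Let $\tau$ be the first time $k\ge m$ at which one of the following bounds fails:

$$\operatorname{tr}\Sigma_k\le m^{-2}(m/k)^\nu,\qquad|B_k|\le\epsilon_2,\qquad|A_k-A^*|\le\epsilon.$$

It suffices to prove that $\mathbb P(\tau=\infty)\to1$ as $m\to\infty$.

*Control of $\Sigma$.* We have $\sum_{m\le k<\tau}\gamma_{k+1}\|\Sigma_k\|=O(1/m)$. By Dubins–Savage, with probability $1-O(1/\log m)$, the stopped martingale part of each $\log\sigma_k$ stays below

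$$\tfrac12\log m+(\kappa_2-\kappa_1)\sum_{m<i\le k}\gamma_i^2.$$

On this event, (15) and (16) give $\operatorname{tr}\Sigma_k\le2m^{-5/2}(m/k)^\nu$ for $k\le\tau$. The first bound therefore holds at $\tau$.

*Control of $B$.* Put $J_k=(-B_k\ \ I)$, and let $\iota$ be the inclusion of $V$. Equation (3) gives

$$B_{k+1}-B_k=\gamma\,J_kS(Z_{k+1})\iota\,A_{k+1}^{-1}.$$

We have $J_ks_k=(0\ \ \Sigma_k)$ and $J_ks_kJ_k^\top=\Sigma_k$. By (2), $J_kS(Z_{k+1})\iota$ has conditional mean $O(\|\Sigma_k\|)$. Its norm is at most $C\|\Sigma_k\|^{1/2}(1+|F|)$. Also, $|A_{k+1}^{-1}-A_k^{-1}|\le C\gamma|F|$, because $A_{k+1}\succeq A_k/2$.

Write $b_k=m^{-2}(m/k)^\nu$. The martingale maximal inequality yields

$$\mathbb E\sup_{k\le\tau}|B_k-B_m|\le C\sum_{k\ge m}\big(\gamma_kb_k+\gamma_k^2\sqrt{b_k}\big)+C\Big(\sum_{k\ge m}\gamma_k^2b_k\Big)^{1/2}\to0.$$

So the second bound holds at $\tau$ with probability tending to one.

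*Control of $A$.* By Lemmas 1 and 2, with probability tending to one, the errors in (5) and the oscillations within windows are uniformly small up to time $\tau$. On this event, $l_V$ increases across every completed window that starts at distance at least $\epsilon_1$ from $A^*$. Every other completed window ends within $2\epsilon_1$ of $A^*$.

By induction and (17), $|A_{k_j}-A^*|<\epsilon/2$ whenever $k_j<\tau$. The oscillation bound then shows that the third bound holds at $\tau$. Thus $\mathbb P(\tau=\infty)\to1$. ∎

### A.4 Proof of Theorem 3

Take $\eta\le1/(4K_g)$.

**Step 1: eventually $s_k\succeq\eta I$.** Constants in this step may depend on $\eta$ and the gains.

Let $v$ be a unit vector in one block. Given the past, $v^\top S(Z_{k+1})v$ stochastically dominates $2\eta\chi_n^2/n$. After truncation at a large multiple of $\eta$, its conditional mean is still at least $1.9\eta$. By Azuma's inequality, its average over $T$ given consecutive steps is at least $1.8\eta$, except with probability $e^{-c_1T}$.

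Put $c_2=c_1/(2d)$. Take a union bound over an $e^{-c_2T}$-net of the unit sphere of each block, and apply Borel–Cantelli. For a suitable $C_1$, almost surely, the following holds for all large $k$ and all $T\in[C_1\log k,k]$:

$$\max_{i\le k}|Z_i|^2\le e^{c_2T/2}\quad\Longrightarrow\quad\frac1T\sum_{k-T<i\le k}S(Z_i)\succeq\frac32\eta I.\tag{19}$$

We now control the left side. Define the nondecreasing sequence

$$\ell_k=\log k+\max_{i\le k}\log^+\|s_i^{-1}\|.$$

Since $s_k\succeq\gamma_kS(Z_k)$, we have $|s_k^{-1}Z_k|^2\le nd\|s_k^{-1}\|/\gamma_k$. The map $z\mapsto z-\eta\nabla g(z)$ is nonexpansive, so

$$|Z_{k+1}|\le|Z_k|+C+C\sqrt{\|s_k^{-1}\|/\gamma_k}+\sqrt{2\eta}\,|\xi_{k+1}|.$$

Thus $\max_{i\le k}|Z_i|\le e^{C\ell_k}$ eventually. For a suitable $C_2$, the conclusion of (19) therefore holds for all $T\in[C_2\ell_k,k]$.

The bound $s_k\succeq\prod_{i\le k}(1-\gamma_i)s_0$ gives $\ell_k=o(k)$. We may therefore take $T=\lceil C_2\ell_k\rceil\le k/2$. By (3) and (19),

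$$s_k\succeq\eta\,\gamma_ke^{-2T\gamma_{k-T}}I.$$

Hence $\log\|s_k^{-1}\|\le C\log k+o(\ell_k)$, which implies $\ell_k=O(\log k)$.

The windows of Lemma 2 are longer than any multiple of $\log k$, so $\bar S_j\succeq\frac32\eta I$ eventually. It follows that

$$s_{k_{j+1}}\succeq(1-\Gamma_j)\Big(s_{k_j}+(1-o(1))\tfrac32\eta\,\Gamma_jI\Big).$$

Within window $j$, we also have $s_k\succeq(1-\Gamma_j)s_{k_j}$. Thus $\liminf\lambda_{\min}(s_k)\ge\frac32\eta$ almost surely.

**Step 2: an upper bound independent of $\eta$.** Condition on the past at a deterministic time, and stop at the first later violation of $s_k\succeq\eta I$. By Step 1, countably many such stopped processes cover almost every trajectory. We may therefore assume that $s_k\succeq\eta I$ throughout.

The mean of the ULA step is

$$\mu(z)=\tfrac12(I-2\eta s^{-1})z+\tfrac12(z-2\eta\nabla g(z)),\qquad\|I-2\eta s^{-1}\|\le1.$$

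Convexity and smoothness give $\langle z,\nabla g(z)\rangle\ge g(z)-g(0)$ and $|\nabla g|^2\le2K_g(g-\min g)$. Since $g$ is convex and coercive, $g(z)\ge\alpha|z|-C$ for some $\alpha>0$. Hence

$$|\mu(z)|^2\le|z|^2-\alpha\eta|z|+C\eta.$$

Expanding the fourth Gaussian moment then gives

$$\mathbb E_k|Z_{k+1}|^4\le|Z_k|^4-\eta|Z_k|^2+C\eta,\tag{20}$$

with $C$ independent of $\eta$ and $s_k$.

All moments of $Z_k$ are also bounded in time. To see this, let $\mathcal V(z)$ be the average of $e^{\beta\langle\omega,z\rangle}$ over unit vectors $\omega$, with $\beta=\alpha/16$. Then $\mathbb E_k\mathcal V(Z_{k+1})=e^{\beta^2\eta}\mathcal V(\mu(Z_k))$. The function $\mathcal V$ is radial and increasing, and its logarithmic derivative tends to $\beta$. Since $|\mu(z)|\le|z|-\alpha\eta/4$ for large $|z|$, we obtain

$$\mathbb E_k\mathcal V(Z_{k+1})\le e^{-\beta^2\eta}\mathcal V(Z_k)+C.$$

Thus $|Z_k|\le k^{a/10}$ eventually, and Lemma 2 applies. Sum (20) over a window. The boundary and martingale terms are $o(T_j)$, so the window averages of $|Z_k|^2$ have limit superior at most $C$. By (4), eventually $s_k\preceq RI$, where $R\ge1$ depends only on the model.

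**Step 3: averaging.** Localize as before, now to $\eta I\preceq s_k\preceq RI$. In window $j$, run a second ULA chain from $Z_{k_j}$, using the same noise but with the parameter fixed at $s=s_{k_j}$. By the contraction in Lemma 4 and by Lemma 2, the two chains differ by $O(k_j^{-a/5})$. Their statistics therefore differ by $o(1)$.

The same contraction shows that $\sum_{i\ge0}(\Pi_s^iS-\pi_{s,\eta}(S))$ converges and is bounded by $C_\eta(1+|z|^2)$. This function solves the Poisson equation. So the centered sum of statistics along the second chain is a martingale plus boundary terms of size $o(T_j)$. The martingale increments are bounded in every $L^q$ by Step 2. Lemma 2 now gives

$$s_{k_{j+1}}=s_{k_j}+\Gamma_j\big(h_\eta(s_{k_j})+o(1)\big).\tag{21}$$

From here on, constants depend only on the model.

**Proof of (I).** By (10),

$$h_\eta(s)\succeq\tfrac\eta2I-C(1+\eta\lambda^{3/2})s^2,\qquad\lambda=\|s^{-1}\|.$$

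For large $j$, the scalar map $x\mapsto x-\Gamma_jC(1+\eta\lambda^{3/2})x^2$ is increasing on $[0,R]$. By (21), the smallest eigenvalue $x=1/\lambda$ therefore increases across window $j$ by at least

$$\Gamma_j\big(\eta/2-Cx^2-C\eta\sqrt x-o(1)\big).$$

For small $c_3$ and $\eta_0$, this is at least $\Gamma_j\eta/4$ whenever $x\le c_3\sqrt\eta$. The increments tend to zero and $\sum\Gamma_j=\infty$, so $\liminf\lambda_{\min}(s_k)\ge c_3\sqrt\eta$. Together with Step 2, this proves (I).

**Proof of (II).** We now have $\lambda\le C\eta^{-1/2}$. Inverting (21) and using (10) gives

$$s_{k_{j+1}}^{-1}-s_{k_j}^{-1}\preceq\Gamma_j\Big(-\frac2nG(s_{k_j})+\big(C\eta^{1/4}+o(1)\big)I\Big).$$

The left side telescopes and has bounded partial sums. Dividing the sum by the elapsed time proves the bound on $[G]_k$.

By (9), $\langle G,h_\eta\rangle\ge\frac n4|\bar F|^2-C\eta$. Using (7), part (I) and (21), we get

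$$l(s_{k_{j+1}})-l(s_{k_j})\ge\Gamma_j\Big(C^{-1}\sqrt\eta\,\big|s_{k_j}^{1/2}G(s_{k_j})\big|^2-C\eta-o(1)\Big).\tag{22}$$

Since $l(s_k)$ is bounded, summing proves the bound on $[|s^{1/2}G|^2]_k$. The assertion about attainable points follows by continuity.

**Proof of (III).** Choose $\epsilon>0$ so that the intervals $[l(s')-\epsilon,l(s')+\epsilon]$, for $s'\in\mathsf K_0$, are disjoint. By compactness, $|s^{1/2}G|$ has a positive lower bound on the set of $s\preceq RI$ whose likelihood lies outside these intervals. For small $\eta$, (22) shows that $l$ increases there by at least a positive multiple of $\Gamma_j$ per window.

The increments of $l(s_k)$ tend to zero, so its limit values form an interval. At late times it can neither cross a fixed subinterval of a gap downward nor converge inside a gap. Its limit values therefore lie within $\epsilon$ of $l(s^*)$ for a single $s^*\in\mathsf K_0$. By (II),

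$$\limsup_k\big[|s^{1/2}G|^2+|l-l(s^*)|\big]_k\le C\sqrt\eta+\epsilon.$$

The averaged function vanishes only at $s^*$. Let $\epsilon$ tend to zero sufficiently slowly with $\eta$. Compactness then gives both bounds in (III), for some $\psi(\eta)\to0$.

Since $G$ is Lipschitz on bounded sets, (II) also gives

$$G(s^*)\preceq C\big(\eta^{1/4}+\psi(\eta)\big)I.$$

The set $\mathsf K_0$ is finite. After decreasing $\eta_0$, this inequality therefore forces $G(s^*)\preceq0$, so $s^*\in\mathsf K$.

Finally, if $\mathsf K=\{s^*\}$, then $s^*$ is the unique global maximizer. By compactness, the bound on $l(s_k)$ gives the bound on $|s_k-s^*|$, after enlarging $\psi$. ∎
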